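# Hierarchical models with many scale parameters: Sharp relaxation times and optimal tuning for local RWM-within-Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The RWM-within-Gibbs sampler with local proposal variances is studied when the number of mixing components grows with the dimension. The target has $n$ components, divided into independent groups of size $m$, and each group has its own scale parameter. The scales are drawn from their full conditional distribution. The standardized conditional densities are assumed to be uniformly smooth, with uniformly exponential tails about the origin. Among such targets whose exact Gibbs sampler has relaxation time at most $T$, the largest relaxation time of the local sampler is shown to be of order $n+\sqrt n\,T$ for $m=1$, $n\sqrt T+nT/\log n$ for $m=2$, and $nT$ for $m\ge3$. The product $nT$ suggested by existing comparison theorems is thus sharp only for groups of size three or more. For $m=1$ and identically distributed scales with a finite mean or a power tail, weak limits in stationarity are obtained for the RWM sampler and, under more smoothness, for its MALA version. When the tail index is below one, the limit is a time-changed stable process and the optimal RWM acceptance rate lies between 0.234 and 0.452. On a product of horseshoe or Cauchy densities the local sampler relaxes in order $n/\log n$ iterations, while no fixed proposal variance gives a spectral gap.

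*Keywords:* horseshoe, local proposal variances, optimal scaling, scale mixtures, spectral gap, stable process

## 1. Introduction

The Random walk Metropolis algorithm (RWM) and the Metropolis-adjusted Langevin algorithm (MALA) often serve as steps of a Gibbs sampler. For a hierarchical target, one alternates between the mixing components and a block of $n$ conditionally independent components. Bédard [6] proposed to let the proposal variance of this block depend on the latest value of the mixing components. She derived asymptotically optimal local variances for the RWM step, and found that they correspond to an acceptance rate of 0.234.

That theory keeps the number of mixing components fixed as $n$ grows. Many hierarchies have instead one scale parameter for every component, or for every small group of components. This is how Student distributions, the horseshoe, and continuous spike-and-slab priors are usually represented. Local variances are especially natural there, since each scale is poorly determined by its group and changes substantially at every iteration.

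Two effects slow such a sampler down. The RWM step needs order $n$ iterations to explore a full conditional distribution. Dependence between the blocks would also force an exact Gibbs sampler to use some number $T$ of iterations. The discussion in [6] warns that local variances do not remove the second difficulty, and general comparison theorems bound the total cost by $nT$. This paper asks whether the two costs really multiply, and how the answer depends on the number $m$ of components that share a scale.

For independent groups with regular conditional densities and exact updates of the scales, we find the worst-case relaxation time up to a constant, for all $n$ and $T$. The costs multiply when $m\ge3$. When $m=1$ the worst case is $n+\sqrt n\,T$, so dependence between the blocks has no effect on its order until $T$ exceeds $\sqrt n$. The case $m=2$ is intermediate. The reason is that a component close to the origin is compatible with all the larger scales at once. A continuous-time random walk hits the origin in dimension one, only approaches it in dimension two, and typically stays away from it in higher dimensions.

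The same mechanism affects tuning. When $m=1$, a component occasionally draws a very large scale, and then makes a long move at no extra cost in acceptance probability. If the scales have a power tail of index at most one, these moves dominate. The time scale is then shorter than $n$, and for an index below one the optimal acceptance rate exceeds 0.234.

Section 2 describes the targets and the sampler, and Section 3 reviews earlier results. The relaxation time is studied in Section 4. Weak limits and optimal tunings, for both RWM and MALA, are derived in Section 5. Section 6 gives the exact order of the relaxation time for Student and horseshoe hierarchies.

## 2. Framework

Consider $p$ independent groups. Group $i$ consists of a mixing component $\Theta_i$, with values in a Polish space, and a vector $\mathbf X_i\in\mathbb R^m$. Let $n=mp\ge2$. The target is

$$\pi(d\boldsymbol\theta,d\mathbf x)=\prod_{i=1}^p\nu_i(d\theta_i)\prod_{k=1}^m\frac1{C_i}\,f_{ik}\Big(\frac{x_{ik}}{C_i}\,\Big|\,\theta_i\Big)\,dx_{ik},\qquad C_i=C_i(\theta_i)>0. \tag{1}$$

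The mixing distributions $\nu_i$ are arbitrary. For some $\kappa\ge1$, every $f_{ik}(\cdot|\theta_i)$ is assumed to belong to the class $\mathcal F_\kappa$ of densities $f=e^{-V}$ with $V\in C^2(\mathbb R)$ and

$$|V''|\le\kappa,\qquad \operatorname{sgn}(z)V'(z)\ge1/\kappa\quad\text{for }|z|\ge\kappa. \tag{2}$$

We call (1) the *pure scale hierarchy* $(f,\nu)$ when $\Theta_i=C_i\sim\nu$ and $f_{ik}=f$ for all $i,k$.

Observations are also allowed. Suppose that $X_{ik}|\Theta_i\sim\mathcal N(0,\Theta_i^2)$, with any independent priors on the $\Theta_i>0$, and that $d_{ik}$ is observed from a $\mathcal N(X_{ik},1)$. The posterior then has the form (1), with $C_i^2=\theta_i^2/(1+\theta_i^2)$, with $f_{ik}$ the $\mathcal N(C_id_{ik},1)$ density, and with $\kappa=1+\max|d_{ik}|$.

We use the inhomogeneous local variances of Section 7 in [6]. Fix $\ell>0$ and set $\delta=\ell/\sqrt n$.

**Algorithm 1** (Local RWM-within-Gibbs).

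*1) Given $\mathbf X[j]=\mathbf x$, draw $\boldsymbol\theta$ from $\pi(\cdot|\mathbf x)$ and compute $C_1,\dots,C_p$.*

*2) Generate $\mathbf Y_i=\mathbf x_i+\delta C_i\boldsymbol\xi_i$ for $i=1,\dots,p$, with independent $\boldsymbol\xi_i\sim\mathcal N(0,I_m)$.*

*3) Set $\mathbf X[j+1]=\mathbf Y$ with probability $\alpha=1\wedge\pi(\mathbf Y|\boldsymbol\theta)/\pi(\mathbf x|\boldsymbol\theta)$, and $\mathbf X[j+1]=\mathbf x$ otherwise.*

The kernel $P$ of $\{\mathbf X[j]\}$ is reversible. Its Dirichlet form is $\mathcal E(\psi)=\frac12\mathbb E[\{\psi(\mathbf Y)-\psi(\mathbf X)\}^2\alpha]$, where $(\boldsymbol\Theta,\mathbf X)\sim\pi$. The relaxation times of Algorithm 1 and of the exact two-block Gibbs sampler are

$$T_{\rm L}=\sup_\psi\frac{\operatorname{Var}\psi(\mathbf X)}{\mathcal E(\psi)},\qquad T_{\rm G}=\sup_\psi\frac{\operatorname{Var}\psi(\mathbf X)}{\mathbb E[\operatorname{Var}(\psi(\mathbf X)|\boldsymbol\Theta)]}, \tag{3}$$

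with suprema over nonconstant square-integrable $\psi$. Gaussian RWM kernels are positive semidefinite ([5]). Hence $1/T_{\rm L}$ is the absolute spectral gap of $P$, and $T_{\rm L}\ge T_{\rm G}\ge1$.

Hereafter, $K$ denotes a finite constant that depends only on $(\kappa,\ell,m)$ and may change from line to line. Under (2), $V'$ vanishes somewhere in $[-\kappa,\kappa]$, so $|V'|\le2\kappa^2$ on that interval. It follows that, for $z\in\mathbb R$ and $\lambda\ge1$,

$$\begin{gathered}|V'(z)|\le K(1+|z|),\qquad K^{-1}\mathbb 1\{|z|\le1\}\le f(z)\le Ke^{-|z|/\kappa},\\ f(\lambda z)\le Ke^{-(\lambda-1)|z|/\kappa}f(z).\end{gathered} \tag{4}$$

## 3. Available literature

### 3.1. Optimal scaling

For a target with i.i.d. components, a component of the RWM converges to a Langevin diffusion on the time scale $n$, and the optimal acceptance rate is 0.234 ([18]). For MALA, the time scale is $n^{1/3}$ and the rate is 0.574 ([17]). The RWM result is carried over to local variances in [6], for fixed $p$. Inhomogeneous variances and MALA steps are treated heuristically there.

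Jump limits are known to arise from Cauchy proposals ([14]), and position-dependent variances can restore geometric ergodicity on heavy-tailed one-dimensional targets ([13]). In Section 5 the proposal is Gaussian, and both effects are produced by the hierarchy. Mixtures with a single scale shared by all components are studied in [12] and [15].

### 3.2. Comparison with the exact Gibbs sampler

Suppose that one full conditional draw is replaced by a reversible kernel whose spectral gap is uniformly at least $\eta$. The relaxation time is then multiplied by at most $1/\eta$; see [2] and Proposition 7 in [16]. Versions for conductance and for weak Poincaré inequalities appear in [4] and [10]. On smooth, strongly log-concave targets with bounded condition number, the RWM has a gap of order $1/n$ ([3]). For such conditionals, these results give

$$T_{\rm L}=O(nT_{\rm G}). \tag{5}$$

This route is followed in Section 6.1 of [16] for a random-scan sampler with local variances and a spike-and-slab prior. To our knowledge, (5) is the best bound previously available for Algorithm 1.

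## 4. Relaxation time of the RWM-within-Gibbs

Define

$$R_m(n,T)=\begin{cases}n+\sqrt n\,T,&m=1,\\ n\sqrt T+nT/\log n,&m=2,\\ nT,&m\ge3.\end{cases}$$

**Theorem 2.** *There is a constant $K=K(\kappa,\ell,m)$ with the following properties.*

*(a) Every target satisfying (1) and (2) has $T_{\rm L}\le KR_m(n,T_{\rm G})$.*

*(b) For every $f\in\mathcal F_\kappa$, $n=mp\ge2$ and $T\ge1$, there is a pure scale hierarchy $(f,\nu)$ with $T_{\rm G}\le T$ and $T_{\rm L}\ge R_m(n,T)/K$.*

Condition (2) places the origin in the bulk of every full conditional distribution, and some such condition is needed. For the location hierarchy $\Theta_i\sim\mathcal N(0,T-1)$, $X_i|\Theta_i\sim\mathcal N(\Theta_i,1)$, with $C_i=1$, we have $T_{\rm G}=T$. The function $\psi(\mathbf x)=x_1$ gives $T_{\rm L}\ge2nT/\ell^2$.

The proof occupies the rest of this section. It uses a standard tensorization fact: the relaxation time of a tensor product of positive semidefinite reversible kernels is the largest relaxation time of the factors. In particular, $T_{\rm G}$ is the largest of the single-group Gibbs relaxation times.

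### 4.1. Reduction to a single group

The groups interact through the common acceptance step. We remove this interaction by comparing the whole Dirichlet form of the RWM with that of a Langevin diffusion run for a short time.

For a probability measure $\mu\propto e^{-U}$, let $A$ be the nonnegative self-adjoint operator on $L^2(\mu)$ associated with the form $\int|\nabla g|^2d\mu$. The next proof uses smoothing in the manner of pseudo-Poincaré inequalities ([19]). Other transfers of functional inequalities to Markov chains can be found in [3] and [21].

**Lemma 3.** *Let $U\in C^2(\mathbb R^n)$ satisfy $\|\nabla^2U\|\le\kappa$. Let $\mathcal E_Q$ be the Dirichlet form of the RWM with target $\mu$ and proposal covariance $\delta^2I_n$. Then*

$$\langle h,(I-e^{-A/n})h\rangle\le K\mathcal E_Q(h),\qquad h\in L^2(\mu).$$

*Proof.* By continuity in $L^2(\mu)$, we may assume that $h$ is bounded. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$, with $|\chi'|\le2$. Put $B=1+10\kappa\ell^2$ and

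$$r(z)=(1+\delta^2|\nabla U(z)|^2)^{1/2},\qquad \omega(z,y)=\chi\Big(\frac{U(y)-U(z)-B}{r(z)}\Big).$$

Since $r\ge1$, $|\nabla U|/r\le1/\delta$ and $|\nabla r|\le\kappa\delta$, we have $|\nabla_z\omega|\le2(1+\kappa\ell^2)/\delta$. Both $\omega$ and $\nabla_z\omega$ vanish unless the acceptance probability satisfies $\alpha(z,y)\ge e^{-B}$.

Let $Y=z+\delta\xi$ with $\xi\sim\mathcal N(0,I_n)$, and set $N(z)=\mathbb E[\omega(z,Y)]$. We have $U(Y)-U(z)\le\delta\xi\cdot\nabla U(z)+\kappa\delta^2|\xi|^2/2$ and $r\le1+\delta|\nabla U|$. Thus $\omega(z,Y)=1$ whenever

$$\xi\cdot\nabla U(z)\le-|\nabla U(z)|\quad\text{and}\quad\kappa\delta^2|\xi|^2/2\le B-1.$$

Markov's inequality gives $N(z)\ge\Phi(-1)-1/20>1/10$, where $\Phi$ is the standard normal distribution function.

Define $g(z)=\mathbb E[h(Y)\omega(z,Y)]/N(z)$ and $D(z)=\mathbb E[\{h(Y)-h(z)\}^2\alpha(z,Y)]$. By Jensen's inequality, $(g-h)^2\le10e^BD$. For a unit vector $u$, differentiating the Gaussian density gives

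$$\partial_ug(z)=\frac1{N(z)}\,\mathbb E\Big[\{h(Y)-g(z)\}\Big\{u\cdot\nabla_z\omega(z,Y)+\omega(z,Y)\frac{u\cdot\xi}\delta\Big\}\Big].$$

The second factor has second moment at most $K\delta^{-2}$, and vanishes outside $\{\alpha\ge e^{-B}\}$. By the Cauchy–Schwarz inequality,

$$\delta^2|\nabla g|^2\le K\{2e^BD+2(g-h)^2\}\le KD.$$

Finally, $0\le I-e^{-A/n}\le I$ and $I-e^{-A/n}\le A/n$. Therefore

$$\langle h,(I-e^{-A/n})h\rangle\le2\|h-g\|^2+\frac2n\|\nabla g\|^2\le K\int D\,d\mu=2K\mathcal E_Q(h).\qquad\square$$

In the variables $\mathbf z_i=\mathbf x_i/C_i$, Steps 2 and 3 form an isotropic RWM step whose target satisfies the hypothesis of Lemma 3. Replace this step by $e^{-A/n}$, and call the resulting kernel $\tilde P$. Integrating Lemma 3 over $\boldsymbol\Theta$ shows that the Dirichlet form of $\tilde P$ is at most $K\mathcal E$.

Both $\pi(\cdot|\mathbf x)$ and the Langevin semigroup factorize over groups. Hence $\tilde P$ is a tensor product of positive semidefinite kernels $\tilde P_i$. Writing $\tilde{\mathcal E}_i$ and $\tilde T_i$ for their Dirichlet forms and relaxation times, we obtain

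$$T_{\rm L}\le K\max_i\tilde T_i. \tag{6}$$

### 4.2. The upper bound

The diffusion controls the variance of a function on many scales around the origin simultaneously. Let $J=\lfloor\log_4n\rfloor$.

**Lemma 4.** *Let $\mathbf Z\in\mathbb R^m$ have independent components with densities in $\mathcal F_\kappa$, and let $\mu$ be its distribution. For $h\in L^2(\mu)$,*

$$\sum_{j=0}^J2^{(2-m)j}\operatorname{Var}h(2^{-j}\mathbf Z)\le Kn\,\langle h,(I-e^{-A/n})h\rangle.$$

*Proof.* We begin with a weighted Hardy inequality on the line. Let $f\in\mathcal F_\kappa$ and $k(u)=(1\wedge u^{1/2})e^{-u/(2\kappa)}$. For $z>0$,

$$\{g(z)-g(0)\}^2\le\int_0^z\frac1k\int_0^zk\,g'^2\le Ke^{z/(2\kappa)}\int_0^zk\,g'^2.$$

By (4), $\int_u^\infty e^{z/(2\kappa)}f(z)\,dz\le Ke^{u/(2\kappa)}f(u)$. Fubini's theorem, and the same argument for $z<0$, give

$$\int\{g-g(0)\}^2f\le K\int(1\wedge|u|^{1/2})\,g'(u)^2f(u)\,du.$$

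By the Efron–Stein inequality, functions on $\mathbb R^m$ then satisfy

$$\operatorname{Var}g(\mathbf Z)\le K\,\mathbb E[(1\wedge|\mathbf Z|^{1/2})|\nabla g(\mathbf Z)|^2]. \tag{7}$$

Let $F$ be the density of $\mathbf Z$, and let $\lambda=2^j\ge2$. Applying (7) to $g(\cdot/\lambda)$ and using (4),

$$\lambda^{2-m}\operatorname{Var}g(\mathbf Z/\lambda)\le K\int|\lambda z|^{1/2}F(\lambda z)|\nabla g(z)|^2dz\le K\int|\lambda z|^{1/2}e^{-|\lambda z|/(2\kappa)}|\nabla g|^2d\mu.$$

The sum $\sum_{j\ge1}(2^jt)^{1/2}e^{-2^jt/(2\kappa)}$ is bounded uniformly in $t>0$. Adding (7) for $j=0$, we find

$$\sum_{j\ge0}2^{(2-m)j}\operatorname{Var}g(2^{-j}\mathbf Z)\le K\|\nabla g\|^2.$$

By (4) again, $\operatorname{Var}\{(h-g)(2^{-j}\mathbf Z)\}\le K2^{mj}\|h-g\|^2$. Since $\sum_{j\le J}4^j\le2n$, the sum in the lemma is at most $K(n\|h-g\|^2+\|\nabla g\|^2)$. Choose $g=(I+A/n)^{-1}h$. Then

$$\|h-g\|^2+\frac1n\|\nabla g\|^2=\Big\langle h,\frac{A/n}{I+A/n}\,h\Big\rangle\le\langle h,(I-e^{-A/n})h\rangle,$$

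because $t/(1+t)\le1-e^{-t}$ for $t\ge0$. $\square$

*Proof of Theorem 2(a).* Fix a group $i$ and a square-integrable function $\psi$ of $\mathbf X_i$. Set

$$u_j=\mathbb E[\psi(2^{-j}\mathbf X_i)|\Theta_i],\qquad v_j=\mathbb E[\operatorname{Var}(\psi(2^{-j}\mathbf X_i)|\Theta_i)].$$

These are well defined by (4). Lemma 4, applied to $h=\psi(C_i\,\cdot)$ conditionally on $\Theta_i$, gives

$$\sum_{j=0}^J2^{(2-m)j}v_j\le M,\qquad\text{where }M=Kn\,\tilde{\mathcal E}_i(\psi). \tag{8}$$

Given $\Theta_i$, the density of $2^{-j-1}\mathbf X_i$ is at most $K$ times that of $2^{-j}\mathbf X_i$. Jensen's inequality therefore yields $\mathbb E[(u_{j+1}-u_j)^2]\le Kv_j$.

We now apply the definition of $T_{\rm G}$ to the dilated function $\psi(2^{-j}\cdot)$:

$$\operatorname{Var}u_j\le\operatorname{Var}\psi(2^{-j}\mathbf X_i)\le T_{\rm G}v_j.$$

Since $\operatorname{Var}\psi(\mathbf X_i)=v_0+\operatorname{Var}u_0$, the triangle inequality gives, for every $j\le J$,

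$$\operatorname{Var}\psi(\mathbf X_i)\le K\Big(\sum_{r=0}^j\sqrt{v_r}\Big)^2+2T_{\rm G}v_j. \tag{9}$$

It remains to choose $j$. If $m\ge3$, we take $j=0$, and (9) is at most $KT_{\rm G}M$.

If $m=1$, then $v_r\le2^{-r}M$ by (8). We take $j=J$. Since $2^J\ge\sqrt n/2$, (9) is at most $K(1+T_{\rm G}/\sqrt n)M$.

If $m=2$, let $k=\min(J+1,\lceil\sqrt{T_{\rm G}}\rceil)$. By (8), some $j<k$ has $v_j\le M/k$, and the squared sum in (9) is then at most $kM$. Thus (9) is at most

$$K(k+T_{\rm G}/k)M\le K\big(\sqrt{T_{\rm G}}+T_{\rm G}/\log n\big)M.$$

In each case $\tilde T_i\le KR_m(n,T_{\rm G})$, and (6) completes the proof. $\square$

### 4.3. Sharpness

We first need a family of hierarchies for which $T_{\rm G}$ can be bounded.

**Lemma 5.** *In a pure scale hierarchy with $f\in\mathcal F_\kappa$, suppose that $S=\log C$ has a log-concave density $\rho$. Then $T_{\rm G}\le K(1+\operatorname{Var}S)$.*

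*Proof.* It suffices to treat one group, $\mathbf X=e^S\mathbf Z$. Let $u(S)=\mathbb E[\psi(\mathbf X)|S]$ and $v=\mathbb E[\{u(S)-\psi(\mathbf X)\}^2]$. Since $\operatorname{Var}\psi(\mathbf X)=v+\operatorname{Var}u(S)$, we must show that $\operatorname{Var}u(S)\le K(1+\operatorname{Var}S)v$.

For $k\in\mathbb Z$, let $q_k=\int_k^{k+1}\rho$, and let $\bar u_k$ be the $\rho$-average of $u$ over $[k,k+1]$. Terms of zero weight are omitted below. By (4), the density of $(\log|\mathbf Z|,\mathbf Z/|\mathbf Z|)$ is at least $1/K$ on $[-3,0]\times\mathbb S^{m-1}$. Hence

$$Kv\ge\int_{\mathbb S^{m-1}}\int_{\mathbb R}\int_t^{t+3}\{u(s)-\psi(e^ty)\}^2\rho(s)\,ds\,dt\,dy.$$

For $t\in[k-1,k]$, the inner interval contains $[k,k+2]$. Minimizing over the value $\psi(e^ty)$ gives

$$Kv\ge\sum_k\int_k^{k+1}(u-\bar u_k)^2\rho+\sum_k(q_k\wedge q_{k+1})(\bar u_{k+1}-\bar u_k)^2. \tag{10}$$

The sequence $(q_k)$ is log-concave. Relabel it so that its mode is at $0$. For $k\ge1$ and $j\ge0$ we have $q_{k+j}q_0\le q_kq_j$, and so $\sum_{j\ge k}q_j\le q_k/q_0$. With $d_k=\bar u_k-\bar u_0$, summation by parts gives

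$$\sum_{k\ge1}q_kd_k^2=\sum_{k\ge1}\Big(\sum_{j\ge k}q_j\Big)(d_k^2-d_{k-1}^2)\le\frac2{q_0}\sum_{k\ge1}q_k|d_k|\,|d_k-d_{k-1}|.$$

By the Cauchy–Schwarz inequality, the left side is at most $4q_0^{-2}\sum_{k\ge1}q_k(d_k-d_{k-1})^2$, and here $q_k=q_k\wedge q_{k-1}$. Negative indices are handled in the same way. Together with (10), this shows that $\operatorname{Var}u(S)\le Kq_0^{-2}v$. Chebyshev's inequality gives $(4\sqrt{\operatorname{Var}S}+2)q_0\ge3/4$, and the lemma follows. $\square$

*Proof of Theorem 2(b).* If $\nu$ is a point mass, then $T_{\rm G}=1$ and a coordinate function gives $T_{\rm L}\ge n/K$. This settles bounded $T$, and accounts for the term $n$ in $R_1$.

Now let $S=\log C$ be uniform on $[0,L]$, with $L\ge1$. Lemma 5 gives $T_{\rm G}\le K_1L^2$, so we take $L=(T/K_1)^{1/2}$. Consider $\psi(\mathbf x)=\log^+|\mathbf x_1|$. Since $|\psi(\mathbf X)-S_1|\le|\log|\mathbf Z_1||$, its standard deviation is at least $L/\sqrt{12}-K$. This exceeds $L/4$ once $T$ is larger than a constant.

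Given $C_1=c$, the function $\psi$ equals $h(z)=\log(|z|\vee c^{-1})$ up to an additive constant. Let $g(z)=\log(|z|\vee c^{-1}\vee n^{-1/2})$ and $r=e^{-L}\vee n^{-1/2}$. Then

$$|h-g|\le\log^+(n^{-1/2}/|z|),\qquad|\nabla g|\le|z|^{-1}\mathbb 1\{|z|\ge r\}.$$

Given $\boldsymbol\xi_1$, each vector $\mathbf Z_1+t\delta\boldsymbol\xi_1$ has density at most $K$. We bound $\alpha$ by one and integrate $\nabla g$ along the proposed segment, to obtain

$$\mathcal E(\psi)\le Kn^{-m/2}+\frac Kn\Big(1+\int_r^1t^{m-3}dt\Big)\le K\begin{cases}n^{-1/2},&m=1,\\ n^{-1}(L\wedge\log n),&m=2,\\ n^{-1},&m\ge3.\end{cases}$$

Since $T_{\rm L}\ge L^2/\{16\,\mathcal E(\psi)\}$, the product $KT_{\rm L}$ is at least $\sqrt n\,T$, $\max(n\sqrt T,nT/\log n)$ and $nT$ in the three cases. For $m=1$, we keep whichever of the two examples gives the larger bound. $\square$

## 5. Tuning the RWM- and MALA-within-Gibbs

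From now on, $m=1$ and the target is a pure scale hierarchy $(f,\nu)$ with $f=e^{-V}\in\mathcal F_\kappa$. Neither $f$ nor $\nu$ depends on $n$. The marginal density of $X_1=C_1Z_1$ is $\bar f(x)=\mathbb E[C^{-1}f(x/C)]$.

For the RWM step, set $\varepsilon_n=n^{-1/2}$ and $a(\ell)=2\Phi(-\ell\sqrt{\mathcal I}/2)$, where $\mathcal I=\mathbb E[V'(Z)^2]$. The local MALA step proposes

$$Y_i=x_i-\tfrac12\delta^2C_iV'(x_i/C_i)+\delta C_i\xi_i$$

and uses the Metropolis–Hastings acceptance probability. For this step we also assume, as in [17], that $V\in C^8$ with polynomially bounded derivatives. We then set $\varepsilon_n=n^{-1/6}$ and $a(\ell)=2\Phi(-\ell^3\mathcal K/2)$, where $\mathcal K^2=\mathbb E[5V'''(Z)^2+3V''(Z)^3]/48$. For both samplers, $\delta=\ell\varepsilon_n$.

We say that $\nu$ has *tail index* $\beta>0$ if $\log C$ has a density $\rho$ with

$$e^{\beta s}\rho(s)\to b\in(0,\infty)\qquad(s\to\infty). \tag{11}$$

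Three cases are considered. Each has an exponent $\gamma$, a time scale $\tau_n$ and an operator $\mathcal A$.

| Case | $\gamma$ | $\tau_n$ | $\mathcal A\psi$ |
|---|---|---|---|
| I: $\mathbb E[C]<\infty$ | $2$ | $\varepsilon_n^{-2}$ | $\frac12(w\psi')'$, with $w(x)=\mathbb E[Cf(x/C)]$ |
| II: $\beta=1$ | $2$ | $\varepsilon_n^{-2}/\log(1/\varepsilon_n)$ | $\frac12(w\psi')'$, with $w\equiv bf(0)$ |
| III: $\beta<1$ | $1+\beta$ | $\varepsilon_n^{-\gamma}$ | $-bf(0)\,2^{-\gamma/2}\gamma^{-1}\Gamma(1-\gamma/2)\,(-\Delta)^{\gamma/2}\psi$ |

Let $\Xi$ be the process generated by $\mathcal A$, started from $\bar f$. It is a one-dimensional diffusion with bounded $w$, or a symmetric stable process of index $\gamma\in(1,2)$. In all cases it is recurrent and has continuous local times. We may therefore define a time change by

$$W(t)=\Xi(\sigma_t),\qquad\int_0^{\sigma_t}\bar f(\Xi(u))\,du=\upsilon(\ell)\,t,\qquad\upsilon(\ell)=\ell^\gamma a(\ell). \tag{12}$$

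The process $W$ is conservative and reversible with respect to $\bar f$ (Theorem 6.2.1 in [9]).

**Theorem 6.** *Consider either sampler, started in stationarity. In Cases I–III, $\{X_1[\lfloor\tau_nt\rfloor];t\ge0\}$ converges weakly to $W$ in the Skorokhod topology.*

*Proof.* Let $\mathcal L_n=\tau_n(P-I)$ and $\mathcal L=\upsilon\mathcal A/\bar f$. We first show that

$$\mathbb E|\mathcal L_n\psi(\mathbf X)-\mathcal L\psi(X_1)|\to0\qquad\text{for }\psi\in C_c^\infty(\mathbb R), \tag{13}$$

where $\psi$ is viewed as a function of $x_1$. The notation $\|\cdot\|_1$ refers to Lebesgue measure.

*Step 1: a fixed scale.* In standardized variables, the block update is the ordinary RWM or MALA kernel $Q_n$ for $f^{\otimes n}$. For $h\in C_c^\infty(\mathbb R)$, viewed as a function of $z=z_1$,

$$(Q_n-I)h=\mathbb E_\xi[\{h(z')-h(z)\}G_n(\lambda)],\qquad G_n(u)=\mathbb E[1\wedge e^{u+\Lambda_n}|\mathbf Z_{2:n}].$$

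Here $z'$ is the first proposed component and $\lambda$ is its contribution to the log acceptance ratio. The other components contribute $\Lambda_n$. The function $G_n$ is 1-Lipschitz. Put $\varrho=1+|z|+|\xi|$, so that $|z'-z|\le K\delta\varrho$.

For the RWM, $|\lambda|\le K\delta\varrho^2$ and $\lambda/\delta\to-\xi V'(z)$. Taylor's formula and the law of large numbers give

$$\Lambda_n=-\delta\sum_{i\ge2}\xi_iV'(Z_i)-\ell^2\mathcal I/2+o_{L^1}(1).$$

As in [18], the conditional law of $\Lambda_n$ thus converges in probability to $\mathcal N(-\ell^2\mathcal I/2,\ell^2\mathcal I)$. Also, $G_n'(u)=\mathbb E[e^{u+\Lambda_n}\mathbb 1\{u+\Lambda_n<0\}|\mathbf Z_{2:n}]$. Therefore $G_n(\lambda)=G_n(0)+\lambda\zeta_n$ with $0\le\zeta_n\le1$, where $G_n(0)\to a$ and $\zeta_n\to a/2$ in probability.

For MALA, the convergence $G_n(0)\to a$ in probability is established in the proofs of Theorems 1 and 2 of [17]. Moreover,

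$$\lambda=V(z)-V(z')+\tfrac\delta2\xi\{V'(z)+V'(z')\}-\tfrac{\delta^2}8\{V'(z)+V'(z')\}^2,$$

so $|\lambda|\le K\delta^2\varrho^2$. For both samplers, a Taylor expansion of $h$ now gives the classical limit

$$\delta^{-2}(Q_n-I)h-\tfrac a2(h''-V'h')\to0\quad\text{in }L^1(f^{\otimes n}). \tag{14}$$

*Step 2: an estimate uniform in the scale.* For large $n$, and for all $\xi$ and $t\in[0,1]$, the map $z\mapsto z+t(z'-z)$ has derivative at least $1/2$. The function $(1+|z|)^3f(z)$ is bounded. Integrating $h'$ along the segment from $z$ to $z'$ and changing variables, we get

$$\int|h(z')-h(z)|\,|\lambda|\,f(z)\,dz\le K\delta^2(1+|\xi|)^3\|h'\|_1.$$

For MALA, the same argument gives $\int|h(z')-h(z+\delta\xi)|f(z)\,dz\le K\delta^2\|h'\|_1$. Writing $H_sh(z)=\mathbb E[h(z+s\xi)]$, we conclude that

$$\mathbb E\big|(Q_n-I)h(\mathbf Z)-G_n(0)(H_\delta-I)h(Z_1)\big|\le K\delta^2\|h'\|_1. \tag{15}$$

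We apply this to $h_c=\psi(c\,\cdot)$. The right side does not depend on $c$, because $\|h_c'\|_1=\|\psi'\|_1$. Since $\mathbf Z$ is independent of the scales, (15) can be integrated over $c$ in the identity

$$(P-I)\psi(\mathbf X)=\mathbb E[(Q_n-I)h_{C_1}(\mathbf Z)|\mathbf X]. \tag{16}$$

*Step 3: proof of (13).* In Case I, (15) and $\|(H_\delta-I)h_c\|_1\le\frac12\delta^2c\|\psi''\|_1$ show that

$$\delta^{-2}\,\mathbb E|(Q_n-I)h_c|\le K(\|\psi'\|_1+c\|\psi''\|_1).$$

This bound is $\nu$-integrable, so (14) may be integrated over $c$. Finally,

$$\mathbb E[(h_{C_1}''-V'h_{C_1}')(Z_1)|X_1=x]=\frac{w(x)\psi''(x)+w'(x)\psi'(x)}{\bar f(x)},$$

where $w'(x)=\mathbb E[f'(x/C)]$ is bounded and continuous. With (16), this proves (13).

In Cases II and III we have $\tau_n\delta^2\to0$, so the error in (15) is negligible. Also, $G_n(0)$ is independent of $(C_1,Z_1)$ and tends to $a$ in $L^1$. By (16), it suffices to show that $\|\tau_nB_n-\ell^\gamma\mathcal A\psi\|_1\to0$, where

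$$B_n(x)=\int c^{-1}f(x/c)\,(H_{\delta c}-I)\psi(x)\,\nu(dc).$$

Write $\nu(dc)=b(c)c^{-1-\beta}dc$, and fix $c_0$ with $b(c)\le2b$ for $c>c_0$. We have $\|(H_s-I)\psi\|_1=O(s^2\wedge1)$, so the range $c\le c_0$ contributes $O(\delta^2)$ in $L^1$. With $s=\delta c$, the remaining range contributes

$$\delta^\gamma\int_{\delta c_0}^\infty b(s/\delta)f(\delta x/s)\,(H_s-I)\psi(x)\,s^{-1-\gamma}ds. \tag{17}$$

In Case III, the integral converges in $L^1$ to $bf(0)\int_0^\infty(H_s-I)\psi\,s^{-1-\gamma}ds$, by dominated convergence. This limit equals $\mathcal A\psi$, as is seen by Fourier transformation from

$$\int_0^\infty(1-e^{-s^2k^2/2})s^{-1-\gamma}ds=2^{-\gamma/2}\gamma^{-1}\Gamma(1-\gamma/2)|k|^\gamma.$$

In Case II, the range $s>1$ contributes $O(1)$ to the integral in (17). For $s\le1$, we have $(H_s-I)\psi=s^2\psi''/2+O(s^4)$ in $L^1$. The integral is therefore

$$\tfrac12\psi''(x)\int_{c_0}^{1/\delta}b(c)f(x/c)\frac{dc}c+O(1)=\{\mathcal A\psi(x)+o(1)\}\log(1/\delta)$$

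in $L^1$. This proves (13) in all cases.

*Step 4: a core.* By optional stopping in (12), the generator of $W$ on $L^1(\bar f)$ agrees with $\mathcal L$ on $C_c^\infty$. This space is a core if $(\upsilon-\mathcal L)C_c^\infty$ is dense (Proposition 1.3.1 in [8]). By duality, we must show that a bounded distributional solution of $\mathcal Au=\bar fu$ vanishes.

In Cases I and II, such a solution has $wu'$ locally absolutely continuous, and

$$\{w(u^2)'\}'=2wu'^2+4\bar fu^2\ge0.$$

If the nondecreasing function $w(u^2)'$ were nonzero somewhere, $u^2$ would be unbounded, since $w$ is bounded. Hence $w(u^2)'=0$, and $u=0$.

In Case III, let $u_\epsilon=u*\eta_\epsilon$ be a mollification, so that $\mathcal Au_\epsilon=(\bar fu)*\eta_\epsilon$. For $\chi\in C_c^\infty$, we use the identity

$$(s-t)(\chi_1^2s-\chi_2^2t)=(\chi_1s-\chi_2t)^2-st(\chi_1-\chi_2)^2$$

in the Dirichlet form of $\mathcal A$. It gives

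$$\int\chi^2u_\epsilon\,\mathcal Au_\epsilon\le\text{const}\cdot\|u\|_\infty^2\iint\frac{\{\chi(x)-\chi(y)\}^2}{|x-y|^{1+\gamma}}\,dx\,dy.$$

Take $\chi(0)=1$ and replace $\chi$ by $\chi(\cdot/R)$. The right side is $O(R^{1-\gamma})$, which tends to zero. Letting $R\to\infty$ and then $\epsilon\to0$ yields $\int\bar fu^2\le0$, so $u=0$.

Convergence of the discrete generators on a core implies convergence of the semigroups (Theorem 1.6.5 in [8], used in the spaces $L^1(\bar f^{\otimes n})$). The Markov property then gives convergence of the finite-dimensional distributions.

*Step 5: tightness.* Write $W_n(t)=X_1[\lfloor\tau_nt\rfloor]$ and $\Gamma_n=|\mathcal L_n(\psi^2)|+2\|\psi\|_\infty|\mathcal L_n\psi|$. By (13), the variables $\Gamma_n$ are uniformly integrable. For a stopping time $\sigma\le t$ and any $M>0$, Dynkin's formula and stationarity give

$$\mathbb E[\{\psi(W_n(\sigma+s))-\psi(W_n(\sigma))\}^2]\le M(s+\tau_n^{-1})+(t+s)\,\mathbb E[\Gamma_n\mathbb 1\{\Gamma_n>M\}].$$

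By Aldous's criterion ([1]), $\psi(W_n)$ is tight for each $\psi\in C_c^\infty$. Thus $W_n$ is tight as a process in the one-point compactification of $\mathbb R$ (Theorem 3.9.1 in [8]). Its only possible limit is $W$, which has càdlàg paths in $\mathbb R$, and the theorem follows. $\square$

The limit depends on $\ell$ only through its speed $\upsilon(\ell)$. The asymptotically optimal tuning is therefore unambiguous.

**Corollary 7.** *In Cases I–III, the speed has a unique maximizer. The corresponding acceptance rate is $2\Phi(-u)$, where $u\phi(u)/\Phi(-u)$ equals $\gamma$ for the RWM and $\gamma/3$ for MALA, and $\phi=\Phi'$.*

*Proof.* Write $a(\ell)=2\Phi(-u)$. The speed is proportional to $u^\gamma\Phi(-u)$ for the RWM, and to $u^{\gamma/3}\Phi(-u)$ for MALA. The result follows by differentiation, since $u\phi(u)/\Phi(-u)$ increases strictly from $0$ to $\infty$. $\square$

Table 1: Time scales (up to constants) and asymptotically optimal acceptance rates.

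| Mixing distribution | RWM time | RWM rate | MALA time | MALA rate |
|---|---|---|---|---|
| $\mathbb E[C]<\infty$ | $n$ | 0.234 | $n^{1/3}$ | 0.574 |
| $\beta=1$ | $n/\log n$ | 0.234 | $n^{1/3}/\log n$ | 0.574 |
| $\beta=1/2$ | $n^{3/4}$ | 0.323 | $n^{1/4}$ | 0.651 |
| limit $\beta\downarrow0$ | $n^{1/2}$ | 0.452 | $n^{1/6}$ | 0.743 |

## 6. Heavy-tailed hierarchies

Theorem 6 describes a single component. For the usual heavy-tailed mixing distributions, the same time scale governs the whole RWM chain.

**Theorem 8.** *Consider a pure scale hierarchy with $m=1$ and $f\in\mathcal F_\kappa$. Suppose that $\log C$ has a log-concave density satisfying (11). Then Algorithm 1 has*

$$T_{\rm L}\asymp\begin{cases}n,&\beta>1,\\ n/\log n,&\beta=1,\\ n^{(1+\beta)/2},&0<\beta<1,\end{cases}$$

*with constants depending on $(f,\nu,\ell)$. If the standard deviations $\delta C_i$ are replaced by any fixed $\sigma>0$, the spectral gap is zero for every $n$.*

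*Proof.* By (13), $\tau_n\mathcal E(\psi)=-\mathbb E[\psi\,\mathcal L_n\psi]$ is bounded for a fixed nonzero $\psi\in C_c^\infty$. This gives the lower bounds.

The function $e^{\beta s}\rho(s)$ is log-concave and has a positive limit at infinity, so it is nondecreasing. Hence

$$\rho(s+j\log2)\ge2^{-\beta j}\rho(s),\qquad j\ge0. \tag{18}$$

In the notation of (8), it follows that

$$v_j=\int\operatorname{Var}\{\psi(e^sZ)\}\,\rho(s+j\log2)\,ds\ge2^{-\beta j}v_0\ge2^{-\beta j}\operatorname{Var}\psi(X_1)/T_{\rm G}.$$

Substituting into (8) and using (6), we obtain

$$T_{\rm L}\le KnT_{\rm G}\Big/\sum_{j=0}^J2^{(1-\beta)j}.$$

By Lemma 5, $T_{\rm G}$ is bounded in $n$. The sum is of order $1$, $\log n$ and $n^{(1-\beta)/2}$ in the three cases, which proves the upper bounds.

The last claim is the usual obstruction for heavy tails ([11]). Let $\psi_R(\mathbf x)=\min\{(x_1/R-1)^+,1\}$. By reversibility, its Dirichlet form under the fixed variance is at most $\sigma^2R^{-2}\mathbb P(X_1>R)$. Its variance is at least $\mathbb P(X_1\le0)\mathbb P(X_1>2R)$, and (18) gives $\mathbb P(X_1>2R)\ge2^{-\beta}\mathbb P(X_1>R)$. The ratio of Dirichlet form to variance thus tends to zero as $R\to\infty$. $\square$

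### 6.1. Student hierarchy

Let $f$ be standard normal and $C^{-2}\sim\Gamma(\beta/2,\beta/2)$, so that $X_i\sim t_\beta$. Then $\rho(s)\propto\exp(-\beta s-\beta e^{-2s}/2)$ is log-concave, and Theorem 8 applies.

For $\beta>1$ we have $w'(x)=-x\bar f(x)$. The diffusion coefficient $w/\bar f=\mathbb E[C^2|X=x]$ is therefore the Stein kernel of $\bar f$ (see [20]), and the limit satisfies

$$dW(t)=-\frac{\upsilon(\ell)}2W(t)\,dt+\Big\{\upsilon(\ell)\,\frac{\beta+W(t)^2}{\beta-1}\Big\}^{1/2}dB(t),$$

where $B$ is a standard Brownian motion. The local variances thus produce a linear restoring drift on a target with polynomial tails.

### 6.2. Horseshoe hierarchy

For the horseshoe ([7]), $f$ is standard normal and $C$ is half-Cauchy. Here $\rho(s)\propto1/\cosh s$ is log-concave, with $\beta=1$. The relaxation time is of order $n/\log n$, which is smaller than that of the RWM on a standard normal target. The limit is a time-changed Brownian motion, and 0.234 remains optimal.

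## 7. Discussion

For the scale hierarchies in (1) and (2), the worst-case cost of local RWM-within-Gibbs has been determined in terms of the dimension, the group size and the Gibbs relaxation time. The product bound is attained for groups of three or more components, and can be improved for singletons and pairs. With one scale per component, sufficiently heavy tails shorten the time scale, and a tail index below one raises the optimal acceptance rate.

Two assumptions of Theorem 2(a) can be relaxed directly. First, the target may be multiplied by $e^{-\Psi(\mathbf x)}$ with $|\Psi|\le M$. Each ratio in (3) then changes by a factor of at most $e^{2M}$, so the bound holds with $K$ depending also on $M$.

Second, Step 1 may be replaced by a reversible kernel whose conditional spectral gap is at least $\eta\in(0,1]$ for all $\mathbf x$. Let $\mathcal E_1$ and $\mathcal E_2$ be the Dirichlet forms of the two updates. For a function $g(\boldsymbol\theta,\mathbf x)$, put $\psi=\mathbb E[g|\mathbf X]$ and $d=\|g-\psi\|^2$. Then

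$$d\le\mathcal E_1(g)/\eta,\qquad\mathcal E(\psi)\le2\mathcal E_2(g)+4d,\qquad\operatorname{Var}g\le d+T_{\rm L}\mathcal E(\psi).$$

The random-scan sampler that chooses each update with probability $1/2$ therefore has relaxation time at most $10T_{\rm L}/\eta$.

As is usual in optimal scaling, independent groups serve as a tractable model for targets on which a block update is needed. Our arguments do not cover a dense regression likelihood, and their constants deteriorate when observations lie far from the origin. The relaxation times concern the RWM step only, since for MALA we have proved weak convergence alone. Finally, the tunings of Corollary 7 are optimal among proposal standard deviations proportional to $C_i$. Other functions of the scale have not been considered.
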